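# Between weighted and label-conditional conformal classification under label shift

Claude

*Autonomous unpublished manuscript*

**Abstract.** Podkopaev and Ramdas describe two ways to protect conformal prediction sets against label shift. Weighted conformal pools all calibration data but relies on importance weights. Label-conditional conformal needs no weights but is uninformative for rare classes. We ask what happens when both are used at once. Their p-values $a$ and $b$ rank the same scores, and this lets us find the exact worst-case miscoverage of every monotone combination. A convex combination inflates miscoverage by at most the sharp factor $1.2984\ldots$, where existing theory gives $2$. The statistic $\sqrt{2ab}$ is a valid p-value. If the weights are too small by an unknown factor $\Lambda$, its miscoverage is at most $\alpha\sqrt\Lambda$, against $\alpha\Lambda$ for weighted conformal. We also show that clustering is the only valid way to give each candidate label its own fixed weights, and we obtain the sharp constants for label hierarchies of any depth. All upper bounds are distribution-free and hold in finite samples.

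## 1 Introduction

Consider a classifier with labels $\mathcal Y=\{1,\dots,K\}$ and a held-out calibration sample from a source distribution $P$. Conformal prediction [15] turns the classifier into a set-valued predictor that misses the true label with probability at most $\alpha$. Under *label shift*, the test point comes from a target $Q$ with the same class-conditional distributions but with class proportions $q$ in place of $p$. The guarantee can then fail.

Podkopaev and Ramdas [11] study two repairs. *Weighted conformal*, adapted from [14], reweights the calibration scores by $w(y)=q(y)/p(y)$. Its finite-sample guarantee requires the true weights. *Label-conditional conformal* [15] calibrates each class separately. It is valid under every label shift, but it never excludes a class with fewer than $1/\alpha-1$ calibration points. The two methods are offered in [11] as alternatives. Since their weaknesses are opposite, it is natural to combine them.

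Several intermediate methods have appeared since. Ding et al. [4] pool classes within clusters. Ding, Fermanian and Salmon [5] interpolate between the marginal and label-conditional thresholds and guarantee coverage $1-2\alpha$. Bhattacharyya, Ding and Barber [1] control weighted averages of groupwise coverages. Weights that depend on the test point are known to endanger validity, which can be restored by recalibrating the level [6] or by randomizing [8]. Uncertainty about $w$ has been handled by taking the worst case over a confidence region [10, 13].

For a direct combination of the two p-values, the available guarantees allow arbitrary dependence between them [7, 12, 16, 17]. They charge a factor $1/\max(\lambda,1-\lambda)$ for a convex combination with coefficient $\lambda$, and so a factor $2$ for the average.

Here the dependence is far from arbitrary. Section 2 determines the worst case of every monotone combination, simultaneously over all subsets of labels. This yields procedures that are valid under the true weights and degrade at a prescribed rate under wrong ones. Section 3 treats general label-dependent weights and label hierarchies. To our knowledge, these worst cases have not been determined before.

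## 2 Combining two conformal p-values

### 2.1 Weighted and label-conditional conformal

Let $(X_i,Y_i)_{i=1}^n$ be i.i.d. from $P$, with $p(y)>0$ for all $y$, and let $(X_{n+1},Y_{n+1})\sim Q$ be independent of them. We condition on a non-conformity score $r(x,y)$ and on estimated weights $\widehat w(y)>0$, both obtained from separate data. Any randomization in the score is absorbed into $X$. The weights define a *working prior* $\widehat q(y)\propto p(y)\widehat w(y)$, and we call them *correct* if $\widehat q=q$.

Write $r_i=r(X_i,Y_i)$. For a candidate label $y$ and a function $\omega:\mathcal Y\to[0,\infty)$ with $\omega(y)>0$, define

$$
\psi_\omega(x,y)=\frac{\omega(y)+\sum_{i=1}^n\omega(Y_i)\mathbb 1\{r_i\ge r(x,y)\}}{\omega(y)+\sum_{i=1}^n\omega(Y_i)}. \tag{1}
$$

The choice $\omega=\widehat w$ gives the weighted p-value $a(x,y)$. The choice $\omega=\mathbb 1\{\cdot=y\}$ gives the label-conditional p-value $b(x,y)$. The two prediction sets of [11] are $\{y:a>\alpha\}$ and $\{y:b>\alpha\}$.

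For a prediction set $C$, let

$$
e_y=\mathbb P\big(Y_{n+1}\notin C(X_{n+1})\mid Y_{n+1}=y\big).
$$

These numbers do not depend on $q$, and the target miscoverage is $\sum_yq(y)e_y$.

A toy example shows that averaging the two p-values loses coverage. Take $q=(1/2,1/2)$, correct weights, large $n$, and a score with three values. Class 1 takes the highest value with probability $2/15$, class 2 takes the middle value with probability $4/45$, and all other points take the lowest value. In the limit, $(a,b)=(1/15,2/15)$ at the highest value and $(a,b)=(1/9,4/45)$ at the middle one. Both pairs average to $0.1$. At a nominal level just above $0.1$, the miscoverage therefore tends to $1/9$.

### 2.2 Monotone combinations

Suppose that lowering either p-value can only favor exclusion. Up to its boundary, such a rule is described by a nonincreasing function $h:(0,\infty)\to[0,1]$:

$$
C_h(x)=\{y:\ b(x,y)>h(a(x,y))\}.
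$$

With the conventions $1/0=\infty$ and $1/\infty=0$, define the *profile* of $h$ by

$$
M_h(v)=\sup\Big\{m\ge0:\ \int_0^m\frac{du}{h(u)}\le v\Big\}. \tag{2}
$$

For continuous positive $h$, this is the solution of $M'=h(M)$ with $M(0)=0$.

**Theorem 1.** *Consider the prediction set $C_h$.*

*(a) For every $n$ and every $S\subseteq\mathcal Y$,*

$$
\sum_{y\in S}\widehat q(y)e_y\le M_h\big(\widehat q(S)\big).
$$

*(b) Fix $p$, $\widehat w$, an ordering of the labels, and $\eta\in(0,1)$. There are class-conditional distributions and a score such that, for every initial segment $S$ of the ordering,*

$$
\liminf_{n\to\infty}\sum_{y\in S}\widehat q(y)e_y\ge M_h\big(\widehat q(S)\big)-\max_y\widehat q(y)-\eta .
$$

*In particular, with correct weights, the supremum of the miscoverage over $K$, $n$, distributions and scores is $M_h(1)$.*

Proofs for this section are in Appendix A. In words, $M_h(v)$ is the most miscoverage that a group of labels of mass $v$ can contribute. Label-conditional conformal has profile $\alpha v$, and weighted conformal has profile $\min(v,\alpha)$.

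The table evaluates $M_h(1)$ for rules that exclude $y$ when a statistic is at most $\alpha\le1/2$. The last column is the sharp bound under arbitrary dependence [7, 12, 16].

| Statistic | $h(u)$ | Exact worst case | Arbitrary dependence |
|---|---|---|---|
| $(a+b)/2$ | $(2\alpha-u)_+$ | $2(1-e^{-1})\alpha$ | $2\alpha$ |
| $\sqrt{ab}$ | $\min(1,\alpha^2/u)$ | $\alpha\sqrt{2-\alpha^2}$ | $2\alpha$ |
| Simes: $\min\{2\min(a,b),\max(a,b)\}$ | $1,\ \alpha,\ \alpha/2$, with jumps at $\alpha/2$ and $\alpha$ | $(5\alpha-\alpha^2)/4$ | $3\alpha/2$ |
| $\min(a,b)$ | $1,\ \alpha$, with a jump at $\alpha$ | $2\alpha-\alpha^2$ | $2\alpha$ |

The last row has the product form familiar from positive quadrant dependence [9]. It shows that any threshold between the two conformal thresholds gives coverage at least $(1-\alpha)^2$, which sharpens the guarantee in [5].

Because Theorem 1 covers all subsets of labels, it also covers incorrect weights.

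**Corollary 1.** *Let $\rho=q/\widehat q$ and $\Lambda=\max_y\rho(y)$. For every $n$,*

$$
\mathbb P\big(Y_{n+1}\notin C_h(X_{n+1})\big)\le\int_0^\infty M_h\big(\widehat q(\rho>\tau)\big)\,d\tau\le\Lambda M_h(1/\Lambda).
$$

*The first bound is sharp up to an additive $\Lambda\max_y\widehat q(y)$. The second is an equality when $\rho$ takes only the values $0$ and $\Lambda$.*

The procedure does not use $\Lambda$, so one rule has a guarantee at every level of weight error. The shape of this guarantee can be chosen in advance.

**Proposition 1.** *Let $M:[0,1]\to[0,1]$ be concave and nondecreasing, with $M(v)\le v$. Put $h(u)=M'_+(M^{-1}(u))$ for $u<M(1)$, and $h(u)=M'_-(1)$ otherwise. Then $M_h=M$ on $[0,1]$. Moreover, any rule $\tilde h\ge h$ with $M_{\tilde h}\le M$ on $[0,1]$ equals $h$ almost everywhere.*

For a concrete family, fix $\gamma\in(0,1)$ and exclude $y$ when

$$
a^\gamma b^{1-\gamma}\le\alpha(1-\gamma)^{1-\gamma}. \tag{3}
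$$

The integral in (2) is then at least $(m/\alpha)^{1/(1-\gamma)}$, so $M_h(v)\le\alpha v^{1-\gamma}$. The miscoverage is therefore at most $\alpha\Lambda^\gamma$. The limits $\gamma\to0$ and $\gamma\to1$ are the two procedures of [11].

At $\gamma=1/2$, the prediction set is $\{y:\sqrt{2ab}>\alpha\}$. It has three properties.

- With correct weights, its miscoverage conditional on $Y_{n+1}\in S$ is at most $\alpha/\sqrt{q(S)}$ for every nonempty $S$. Taking $S=\mathcal Y$ gives coverage $1-\alpha$.
- With arbitrary weights, its miscoverage is at most $\alpha\sqrt\Lambda$.
- It excludes even a class with no calibration points as soon as $a\le\alpha^2/2$.

### 2.3 Shrinkage

A natural way to borrow strength is to shrink the score distribution of each class toward the pooled distribution before taking a quantile. With coefficients $\lambda_y\in(0,1]$, this gives

$$
C^\lambda(x)=\{y:\ \lambda_yb(x,y)+(1-\lambda_y)a(x,y)>\alpha\}.
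$$

For these sets, the worst case can be found exactly for each individual target. Number the labels so that $\lambda_1\le\dots\le\lambda_K$, and define

$$
z_0=0,\qquad z_j=\frac{\lambda_jz_{j-1}+q(j)}{\lambda_j+(1-\lambda_j)q(j)},\qquad c(q,\lambda)=z_K. \tag{4}
$$

**Theorem 2.** *With correct weights, for every $n$,*

$$
\mathbb P\big(Y_{n+1}\notin C^\lambda(X_{n+1})\big)\le c(q,\lambda)\,\alpha,
$$

*and $1\le c(q,\lambda)\le2$. For any fixed $p,q$ and $\alpha\le\lambda_1$, this bound is the supremum of the miscoverage over $n$, class-conditional distributions and scores. If all coefficients equal $\lambda<1$, then*

$$
c(q,\lambda)=\frac{1-\prod_y\big(1+\frac{1-\lambda}{\lambda}q(y)\big)^{-1}}{1-\lambda}\le\frac{1-e^{-(1-\lambda)/\lambda}}{1-\lambda},
$$

*and the supremum over $K$, $q$ and $\lambda$ is*

$$
\max_{s>0}\,(1+1/s)(1-e^{-s})=1.2984\ldots
$$

The maximum occurs at $\lambda\approx0.358$. Thus a nominal 90% set with a common coefficient always has coverage above 87%. For $q=(1/2,1/2)$ and $\lambda=1/2$, the factor is $10/9$, so the toy example is extremal.

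The correction is explicit, and it can also be applied when the coefficients depend on the class counts $n_k$. Fix $\nu>0$. For a candidate $y$, put

$$
N_k=n_k+\mathbb 1\{k=y\},\qquad \mu_k=\frac{N_k\widehat w(k)}{\sum_lN_l\widehat w(l)},\qquad \lambda_k=\frac{N_k}{N_k+\nu},
$$

omitting labels with $N_k=0$. In effect, each class receives $\nu$ pseudo-observations from the pooled distribution.

**Corollary 2.** *Exclude $y$ when $\lambda_yb+(1-\lambda_y)a\le\alpha/c(\mu,\lambda)$. With correct weights, the miscoverage is at most $\alpha$. With arbitrary weights,*

$$
e_y\le\alpha\Big(1+\frac{\nu}{(n+1)p(y)}\Big)\qquad\text{for every }y.
$$

This procedure is valid in finite samples when the weights are right, and valid as $n\to\infty$ however wrong they are. If $\nu\ge4/\alpha$, the bound $c\le2$ shows that it excludes an unobserved class whenever $a\le\alpha/4$.

## 3 Partial pooling

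### 3.1 Label-dependent weights

Both procedures of [11] have the form $\{y:\psi_{\omega_y}(x,y)>\alpha\}$, where each candidate $y$ has its own fixed weight function $\omega_y$. Smoothing across similar classes with a kernel has this form too. One might hope that a careful choice of kernel avoids any inflation. The next result lists all choices that do.

**Theorem 3.** *Fix positive priors $p,q$, a level $\alpha\in(0,1)$, and weight functions with $\omega_y(y)>0$. The following are equivalent.*

*(i) The set $\{y:\psi_{\omega_y}(x,y)>\alpha\}$ has target miscoverage at most $\alpha$ for all $n$, class-conditional distributions and scores.*

*(ii) There is a partition of $\mathcal Y$ such that each $\omega_y$ is proportional to $w\cdot\mathbb 1_{G(y)}$, where $G(y)$ is the block containing $y$.*

Proofs for this section are in Appendix B. Validity at a single level, for a single target, thus forces a weighted version of clustered conformal prediction [4]. The procedures of [11] correspond to the coarsest and the finest partition.

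### 3.2 Label hierarchies

Labels often come with a taxonomy, such as species, genus and family. Let $G_1(y)\subseteq\dots\subseteq G_J(y)$ be the blocks containing $y$ in $J$ nested partitions. Assume correct weights, and let $\psi_j$ be the p-value (1) with $\omega=w\cdot\mathbb 1_{G_j(y)}$.

We combine these p-values from the bottom up:

$$
F_1=\psi_1,\qquad F_j=\varphi_j(\psi_j,F_{j-1}).
$$

Each $\varphi_j:(0,\infty)^2\to(0,\infty)$ is continuous, nondecreasing and homogeneous of degree one. Every weighted power mean can be written this way. Let $g_j(u)=\sup\{s>0:\varphi_j(u,s)\le1\}$, with $\sup\emptyset=0$, and define $M_{g_j}$ by (2).

**Theorem 4.** *Let $c_1=1$ and $c_j=M_{g_j}(c_{j-1})$. For every $n$ and $\alpha$,*

$$
\mathbb P\big(F_J(X_{n+1},Y_{n+1})\le\alpha\big)\le c_J\,\alpha.
$$

*No smaller constant works for all hierarchies of depth $J$, distributions, scores, $n$ and $\alpha$.*

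In words, the profiles of the individual steps compose, and their composition is exact.

**Corollary 3.** *For the geometric mean of $\psi_1,\dots,\psi_J$, the sharp factor is $J/(J!)^{1/J}$. For weighted arithmetic means, the supremum $A_J$ of the sharp factors satisfies*

$$
A_1=1,\qquad A_J=\sup_{s>0}\,(1+A_{J-1}/s)(1-e^{-s}),\qquad 2-A_J\sim\frac8{3J}.
$$

For instance, $A_2\approx1.298$ and $A_3\approx1.455$. Under arbitrary dependence, averaging already needs the factor $2$ for two p-values. In a label hierarchy, that factor is reached only in the limit of infinite depth.

## 4 Discussion

Weighted and label-conditional conformal are the endpoints of a family of valid procedures, indexed by concave profiles with $M(1)=\alpha$. Members of this family can exclude rare classes while limiting the damage caused by wrong weights.

A strict compromise has a price. Suppose that $M_h(1)\le\alpha$ and that the rule excludes a label whenever $a=b<\alpha$. Then $h\ge\alpha$ on $(0,\alpha)$, so $\int_0^\alpha du/h\le1$. Equality forces $h\le\alpha$ everywhere, and strict inequality forces $h=0$ beyond $\alpha$. In either case, $C_h$ contains one of the two original sets. Every other valid rule must therefore be conservative when the p-values agree. Recalibrating the level from the scores, as in [6], uses more information than $(a,b)$ and is not subject to this restriction.

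Our results concern worst-case coverage. We have not studied which profile gives the smallest sets on a given problem, either theoretically or empirically. The worst case of non-homogeneous rules on three or more levels also remains open.

## A Proofs for Section 2

Lemmas 1–3 are stated and proved in Appendix C.

**Proof of Theorem 1.** (a) Draw the test label from $\widehat q$. The left side is then the probability that the test label lies in $S$ and is excluded. Condition on the multiset in Lemma 1, so that the test point has distribution $\mu$.

Both p-values are nonincreasing in the score. Hence, in a class $y$ that has an excluded atom of $\mu$, the excluded atoms are exactly those whose score is at least the lowest excluded score $s_y$. Renumber such classes in $S$ as $1,\dots,L$, with $s_1\ge\dots\ge s_L$. Let $m_j$ be the excluded mass in class $j$, and put $u_j=m_1+\dots+m_j$. At the atom $(s_j,j)$,

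$$
b=m_j/\mu_j,\qquad a\ge u_j. \tag{5}
$$

The inequality holds because every excluded atom in classes $1,\dots,j$ has score at least $s_j$.

Since this atom is excluded, $m_j/\mu_j\le h(u_j)$. Therefore

$$
\sum_{j=1}^L\frac{u_j-u_{j-1}}{h(u_j)}\le\sum_{y\in S}\mu_y .
$$

Lemma 3(i) gives $u_L\le M_h(\sum_{y\in S}\mu_y)$. Take expectations, using concavity of $M_h$ and $\mathbb E\mu_y=\widehat q(y)$.

(b) Apply Lemma 3(ii) with masses $\widehat q(1),\dots,\widehat q(K)$ and $\delta=\max_y\widehat q(y)$. It gives $t_j\in[0,1]$ with $t_j\le h(u_j)$ whenever $t_j>0$, where $u_j=\sum_{k\le j}\widehat q(k)t_k$. In Lemma 2, the values associated with $(a,b)$ are $(u_j,t_j)$, and the rule excludes at these values. For $S=\{1,\dots,j\}$, the lower limit is thus at least $(1-\eta)u_j$. Finally, $1\ge u_j\ge M_h(\widehat q(S))-M_h(\delta)$, and $M_h(\delta)\le\delta$ because $h\le1$. ∎

**Proof of Corollary 1.** Write

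$$
\sum_yq(y)e_y=\int_0^\Lambda\sum_{y:\rho(y)>\tau}\widehat q(y)e_y\,d\tau
$$

and apply Theorem 1(a). Since $\int_0^\Lambda\widehat q(\rho>\tau)\,d\tau=1$, Jensen's inequality gives the second bound, with equality when $\widehat q(\rho>\tau)$ is constant on $(0,\Lambda)$. For sharpness, order the labels by decreasing $\rho$, apply Theorem 1(b), and let $\eta\to0$. ∎

**Proof of Proposition 1.** The assumptions make $M$ continuous and $h$ nonincreasing with values in $[0,1]$. Let $v_0$ be the first point where $M$ reaches $M(1)$. The inverse of $M$ on $[0,v_0]$ is continuous and convex, with right derivative $1/h$. Thus $\int_0^mdu/h=M^{-1}(m)$ for $m\le M(1)$. For larger $m$, the integral exceeds $1$ if $v_0=1$ and is infinite if $v_0<1$. Hence $M_h=M$.

Suppose $\tilde h>h$ on a subset of $(0,M(1))$ of positive measure. Then $\int_0^mdu/\tilde h<M^{-1}(m)$ for some $m<M(1)$. The integral is continuous near $m$, so $M_{\tilde h}(M^{-1}(m))>m$, a contradiction.

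It remains to consider $u>M(1)$. If $v_0=1$, monotonicity gives $\tilde h(u)\le M'_-(1)=h(u)$. If $v_0<1$, then $\tilde h(u)>0$ would imply $M_{\tilde h}(1)>M(1)$. ∎

**Proof of Theorem 2.** *A deterministic bound.* Condition as in Theorem 1, with $S=\mathcal Y$. By (5), each class with an excluded atom satisfies

$$
\lambda_j\frac{u_j-u_{j-1}}{\mu_j}+(1-\lambda_j)u_j\le\alpha,
$$

where classes are numbered by their lowest excluded scores. Equivalently, $u_j/\alpha\le T_j(u_{j-1}/\alpha)$ for the increasing affine maps

$$
T_y(z)=\frac{\lambda_yz+\mu_y}{\lambda_y+(1-\lambda_y)\mu_y}.
$$

The excluded mass is therefore at most $\alpha$ times the value at $0$ of a composition of distinct maps $T_y$.

We maximize this value by a pairwise interchange, a standard device in scheduling [3]. First suppose that all $\lambda_y<1$. Then $T_y(z)=\kappa_yz+(1-\kappa_y)f_y$, where

$$
f_y=\frac1{1-\lambda_y},\qquad \kappa_y=\Big(1+\frac{1-\lambda_y}{\lambda_y}\mu_y\Big)^{-1}.
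$$

Direct calculation gives

$$
T_k(T_y(z))-T_y(T_k(z))=(1-\kappa_y)(1-\kappa_k)(f_k-f_y).
$$

It is thus best to apply the maps in increasing order of $\lambda_y$. In this order, the input to $T_y$ is at most $f_y$, so $T_y$ does not decrease it. Inserting an omitted label therefore cannot lower the value. We conclude that

$$
\text{the excluded mass is at most }\alpha\,c(\mu,\lambda). \tag{6}
$$

*Averaging.* Number the labels by increasing $\lambda_y$ and set $f_0=0$. Summation by parts gives

$$
c(\mu,\lambda)=\sum_{j=1}^K(f_j-f_{j-1})\Big(1-\prod_{k\ge j}\kappa_k\Big). \tag{7}
$$

Each product is log-convex in $\mu$, so $c(\cdot,\lambda)$ is concave. The comparison of compositions and the concavity both extend to $\lambda_y=1$ by continuity of $T_y$ in $\lambda_y$. Jensen's inequality and $\mathbb E\mu_y=q(y)$ now give the stated bound.

*Range of $c$.* Recursion (4) is equivalent to

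$$
\lambda_j(z_j-z_{j-1})=q(j)\big(1-(1-\lambda_j)z_j\big). \tag{8}
$$

The sequence $z_j$ is nondecreasing, as shown above. By (8), its increment is at least $q(j)$ when $z_j\le1$ and at most $q(j)$ when $z_j\ge1$. Since the $q(j)$ sum to one, $1\le z_K\le2$.

*Sharpness.* Set $t_j=\alpha(z_j-z_{j-1})/q(j)$. By (8), $\lambda_jt_j+(1-\lambda_j)\alpha z_j=\alpha$ and $0\le t_j\le\alpha/\lambda_j\le1$. Lemma 2 applies, with values $(\alpha z_j,t_j)$ for $(a,b)$. The miscoverage has lower limit at least $(1-\eta)\alpha z_K$, for arbitrary $\eta$.

For a common coefficient, (7) reduces to the displayed product. With $s=(1-\lambda)/\lambda$, we have $\prod_y(1+sq(y))\le e^s$, with equality in the limit for uniform $q$ and $K\to\infty$. Since $1/(1-\lambda)=1+1/s$, the last claim follows. ∎

**Proof of Corollary 2.** When the candidate is the true label, the vectors $(\mu_k)$ and $(\lambda_k)$ are functions of the multiset in Lemma 1. Applying (6) at level $\alpha/c(\mu,\lambda)$ proves the first claim.

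Since $c\ge1$, exclusion implies $b\le\alpha(1+\nu/(n_y+1))$. Given $Y_{n+1}=y$ and $n_y$, the variable $b$ is a valid p-value by exchangeability within the class. The binomial bound $\mathbb E[1/(n_y+1)]\le1/((n+1)p(y))$ completes the proof. ∎

## B Proofs for Section 3

**Proof of Theorem 3.** Under (ii), Lemma 1 with $\widehat w=w$ identifies the p-value as the upper tail probability of $\mu$ within the block of the test label. It is therefore valid.

Now assume (i), and define the stochastic matrix

$$
W_{yk}=\frac{p(k)\omega_y(k)}{\sum_lp(l)\omega_y(l)}.
$$

Draw an edge $k\to l$ when $W_{kl}>0$. Fix $y$, and let $\Gamma_y$ be the set of labels from which $y$ can be reached, including $y$ itself. Order the labels with those outside $\Gamma_y$ first, followed by $\Gamma_y$ in decreasing order of distance to $y$. Thus $y$ comes last.

Let $d$ be any vector supported on $\Gamma_y$ with $\sum_kW_{yk}d_k=0$, and put $t_k=\alpha+\varepsilon d_k$. For small $\varepsilon>0$, all $t_k$ lie in $(0,1)$, and $\sum_{l\le k}W_{kl}t_l\le\alpha$ for every $k$. There are three cases.

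- If $k\notin\Gamma_y$, row $k$ puts no mass on $\Gamma_y$, so the sum is at most $\alpha$.
- If $k\in\Gamma_y\setminus\{y\}$, row $k$ puts positive mass on a later label. The sum is strictly below $\alpha$ at $\varepsilon=0$, and hence for small $\varepsilon$.
- If $k=y$, the sum equals $\alpha$.

Lemma 2 and (i) give $(1-\eta)\big(\alpha+\varepsilon\sum_kq(k)d_k\big)\le\alpha$ for every $\eta$. Applying this to both $d$ and $-d$ shows that $\sum_kq(k)d_k=0$. So $q$ is a multiple of row $y$ on $\Gamma_y$. In particular, $W_{yk}>0$ for all $k\in\Gamma_y$.

Reachability is therefore symmetric, and the sets $\Gamma_y$ form a partition. If $W_{yl}>0$, symmetry gives $l\in\Gamma_y$. Row $y$ is thus supported on $\Gamma_y$ and proportional to $q$ there, which is (ii). ∎

**Proof of Theorem 4.** *Upper bound.* Condition as in Lemma 1, and let $(R,Y)\sim\mu$. We prove a stronger statement, which has the form of the dependency control condition in [2]. For every block $G$ of level $j$ and every nondecreasing $\beta:\mathbb R\to[0,\infty]$,

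$$
\mathbb E_\mu\Big[\frac{\mathbb 1\{F_j\le\beta(R)\}}{\beta(R)}\ \Big|\ Y\in G\Big]\le c_j. \tag{9}
$$

The ratio is taken to be zero when $\beta(R)\in\{0,\infty\}$, and blocks of zero mass are ignored. Taking $j=J$ and $\beta\equiv\alpha$ proves the bound.

For $j=1$, the event in (9) is empty or has the form $\{R\ge s\}$ for an atom $s$. Its conditional mass is $\psi_1(s)\le\beta(s)$, and $\beta(R)\ge\beta(s)$ on it. This gives (9).

For $j>1$, the p-value $\psi_j$ is a nonincreasing function of $R$ within $G$. Hence $\tilde\beta=\beta\,g_j(\psi_j/\beta)$ is nondecreasing on the scores in $G$, where we set $\tilde\beta=\beta$ when $\beta\in\{0,\infty\}$. By homogeneity, $F_j\le\beta$ implies $F_{j-1}\le\tilde\beta$.

List the atoms in $G$ with $F_j\le\beta<\infty$ in decreasing order of score. Denote their conditional masses by $m_1,\dots,m_L$ and their values of $\beta$ by $\beta_1\ge\dots\ge\beta_L>0$. Put $u_l=\sum_{k\le l}m_k/\beta_k$. At atom $l$,

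$$
\psi_j\ge\sum_{k\le l}m_k\ge\beta_lu_l,
$$

so $\tilde\beta_l\le\beta_lg_j(u_l)$. Apply the induction hypothesis to $\tilde\beta$ on each sub-block of $G$, and average. This gives

$$
c_{j-1}\ge\sum_l\frac{m_l}{\tilde\beta_l}\ge\sum_l\frac{u_l-u_{l-1}}{g_j(u_l)}.
$$

By Lemma 3(i), $u_L\le M_{g_j}(c_{j-1})=c_j$. Since $u_L$ is the left side of (9), the induction is complete.

*Sharpness.* A *design of depth $j$* consists of an ordered finite label set, $j$ nested partitions of it, and numbers $t_y\ge0$. Whenever $t_y>0$, we require that $F_j\le1$ when each $\psi_i$ is replaced by

$$
L_i(y)=\frac1{|G_i(y)|}\sum_{k\in G_i(y),\,k\le y}t_k .
$$

We construct designs in which the mean of $t$ is arbitrarily close to $c_j$. At depth one, take a single label with $t=1$.

Suppose a design of depth $j-1$ has mean $c'>0$. Apply Lemma 3(ii) to $h=\min(g_j,T)$, with $N$ masses equal to $c'/N$. This gives multipliers $\beta_1,\dots,\beta_N$ such that $\beta_l\le g_j(u_l)$ whenever $\beta_l>0$, where $u_l=(c'/N)\sum_{k\le l}\beta_k$. Concatenate $N$ copies of the design, multiply $t$ in copy $l$ by $\beta_l$, and add the trivial partition as level $j$.

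For a label in copy $l$ with $t_y>0$, homogeneity gives $F_{j-1}\le\beta_l$, and also $L_j(y)\le u_l$. Hence $F_j\le\varphi_j(u_l,\beta_l)\le1$, so this is a design. Its mean is

$$
u_N\ge M_{\min(g_j,T)}(c')-Tc'/N.
$$

Let $N\to\infty$, then $T\to\infty$, and then $c'\to c_{j-1}$. By Lemma 3(iii) and continuity of the concave function $M_{g_j}$ on $(0,\infty)$, the right side tends to $c_j$.

Finally, take a design of depth $J$ with $p=q$ uniform, and choose $\alpha$ so small that $\alpha t_y\le1$ for all $y$. Lemma 2, applied to $\alpha t$, proves sharpness. ∎

**Proof of Corollary 3.** For the geometric mean, $\varphi_j(u,s)=u^{1/j}s^{(j-1)/j}$ and $g_j(u)=u^{-1/(j-1)}$. Formula (2) gives $c_j^j=\big(jc_{j-1}/(j-1)\big)^{j-1}$. By induction, $c_j^j=j^j/j!$.

For $\varphi_j(u,s)=\theta u+(1-\theta)s$ with $\theta\in(0,1)$, formula (2) gives

$$
c_j=\frac{1-e^{-\theta c_{j-1}/(1-\theta)}}{\theta}.
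$$

This increases with $c_{j-1}$. Substituting $s=\theta A_{j-1}/(1-\theta)$ yields the recursion for $A_j$.

Put $k(s)=(1-e^{-s})/s$ and $D(s)=2-(2+s)k(s)$. Then $\varepsilon_j=2-A_j$ satisfies

$$
\varepsilon_j=\Phi(\varepsilon_{j-1}),\qquad \Phi(\varepsilon)=\inf_{s>0}\{D(s)+\varepsilon k(s)\}.
$$

We have $D>0$, because $\tanh(s/2)<s/2$, and $D(s)\to1$ as $s\to\infty$. Near zero, $D(s)=s^2/6+O(s^3)$ and $k(s)=1-s/2+O(s^2)$. Thus $\Phi$ is continuous, with $0<\Phi(\varepsilon)<\varepsilon$ for $\varepsilon>0$, and so $\varepsilon_j\downarrow0$.

Only values of $s$ with $D(s)\le\varepsilon$ matter in the infimum, and these tend to zero with $\varepsilon$. Minimizing $s^2/6-\varepsilon s/2$ gives $\Phi(\varepsilon)=\varepsilon-(3/8+o(1))\varepsilon^2$. Hence $1/\varepsilon_j-1/\varepsilon_{j-1}\to3/8$. ∎

## C Auxiliary results

The first lemma is the weighted exchangeability argument of [14], as adapted to label shift in [11].

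**Lemma 1.** *Suppose the test label has distribution $\widehat q$, and put $r_{n+1}=r(X_{n+1},Y_{n+1})$. Given the multiset $\{(r_i,Y_i)\}_{i=1}^{n+1}$, the test pair has distribution*

$$
\mu=\frac{\sum_{i=1}^{n+1}\widehat w(Y_i)\delta_{(r_i,Y_i)}}{\sum_{i=1}^{n+1}\widehat w(Y_i)}.
$$

*The class masses $\mu_y$ satisfy $\mathbb E\mu_y=\widehat q(y)$. If the test pair is $(s,y)$ and $G\ni y$, its p-value with $\omega=\widehat w\cdot\mathbb 1_G$ equals $\mu(R\ge s\mid Y\in G)$.*

*Proof.* Relative to $n+1$ independent source draws, the joint law has density proportional to $\widehat w(Y_{n+1})$. Under independent source draws, the last pair is uniform on the multiset. Bayes' rule gives $\mu$. The other statements follow from the tower property and (1). ∎

**Lemma 2.** *Fix $p$, an ordering $1,\dots,K$ of the labels, $t\in[0,1]^K$ and $\eta\in(0,1)$. Suppose that a rule decides on each label $y$ through finitely many p-values $\psi_\omega$ with fixed weights, and that lowering these p-values preserves exclusion. Suppose also that, whenever $t_y>0$, it excludes $y$ at the values*

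$$
L_\omega(y)=\frac{\sum_{k\le y}p(k)\omega(k)t_k}{\sum_kp(k)\omega(k)}.
$$

*Then there are class-conditional distributions and a score with $\liminf_ne_y\ge(1-\eta)t_y$ for all $y$.*

*Proof.* Take $r(x,y)=x$. Given $Y=y$, let $X=1/y$ with probability $(1-\eta)t_y$, and let $X=0$ otherwise. By the law of large numbers, $\psi_\omega(1/y,y)\to(1-\eta)L_\omega(y)$ almost surely. If $t_y>0$, this limit is strictly below $L_\omega(y)$. The test point $(1/y,y)$ is therefore excluded with probability tending to one. ∎

**Lemma 3.** *Let $h:(0,\infty)\to[0,\infty]$ be nonincreasing and finite somewhere. Then $M_h$ is finite, nondecreasing and concave on $[0,\infty)$, and the following hold.*

*(i) If $0=u_0<\dots<u_L$ and $\sum_l(u_l-u_{l-1})/h(u_l)\le v$, then $u_L\le M_h(v)$.*

*(ii) Suppose $h$ is bounded. Let $\pi_1,\dots,\pi_K\in(0,\delta]$ have partial sums $v_j$. There are $t_j\ge0$ such that $u_j=\sum_{k\le j}\pi_kt_k$ satisfies $u_j\ge M_h(v_j)-M_h(\delta)$, and $t_j\le h(u_j)$ whenever $t_j>0$.*

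*(iii) For $v>0$, $M_{\min(h,T)}(v)\to M_h(v)$ as $T\to\infty$.*

*Proof.* The function $H(m)=\int_0^mdu/h$ is nondecreasing, convex, left-continuous and unbounded. This gives the first assertion, and also $H(M_h(v))\le v$.

(i) Since $1/h$ is nondecreasing, the sum is at least $H(u_L)$.

(ii) Set $u_j=M_h(v_j+\delta)-M_h(\delta)$ and $t_j=(u_j-u_{j-1})/\pi_j$. The lower bound on $u_j$ is immediate. Write $m=M_h(v_{j-1}+\delta)$ and $m'=M_h(v_j+\delta)$. Concavity and $M_h(0)=0$ give $u_j\le M_h(v_j)\le m$.

If $t_j>0$, then $m'>m>0$. The function $H$ is finite and continuous on $[0,m']$, so maximality of $m$ gives $H(m)=v_{j-1}+\delta$. Hence

$$
\pi_j\ge H(m')-H(m)\ge\frac{m'-m}{h(m)}=\frac{\pi_jt_j}{h(m)}.
$$

Thus $t_j\le h(m)\le h(u_j)$.

(iii) Truncation can only lower the profile. If $m<M_h(v)$, convexity and $H(0)=0$ give $H(m)<v$. Truncation increases $H(m)$ by at most $m/T$, so $M_{\min(h,T)}(v)\ge m$ for large $T$. ∎
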